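# Non-Monotonic Error in Active Estimation of F-Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a larger labeling budget can make an active estimate of the $F_\alpha$-measure less accurate. It can, even when the model's probabilities are exact and instances are drawn from the variance-minimizing distribution. We derive a finite-sample formula for the mean squared error that has the correct leading constant and requires no moment conditions. The formula settles the worst case. A small error $M$ can climb back to $(G/4+o(1))\sqrt M$, where $G$ is the true $F_\alpha$-measure, and no higher. For exact models under class skew $\kappa$, the largest factor of increase is $(c+o(1))\kappa^{1/5}$ with an explicit constant $c$. Deleting the single labeled instance of largest weight is a remedy. It preserves the asymptotic variance and matches, up to a constant factor, the best error that the original estimate attains on any smaller budget.

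## 1 Introduction

This paper studies how the accuracy of an actively estimated $F$-measure depends on the labeling budget. Sawade, Landwehr, and Scheffer [17] evaluate a given classifier by drawing test instances from an instrumental distribution and reweighting them. They choose the distribution that minimizes the asymptotic variance. Anyone who pays for labels will expect the error to shrink as the budget grows. For a plain average this is automatic. But the $F$-measure is a ratio, and the asymptotic variance describes only the far end of its error curve.

We first recall the setting of [17]. Let $p(\mathbf x,y)$ be the test distribution. A model $p(y|\mathbf x;\theta)$ predicts $f(\mathbf x)\in\arg\max_y p(y|\mathbf x;\theta)$, with ties broken arbitrarily. We call a test distribution together with a model a *task*. A gain $\ell(\mathbf x,y)\in[0,1]$ and a weight $w(\mathbf x,y)\ge0$ with $W=\mathbb E_p[w]\in(0,\infty)$ define the *generalized risk* $G=\mathbb E_p[w\ell]/W$. From $n\ge2$ independent draws from $q(\mathbf x)p(y|\mathbf x)$, it is estimated by

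$$\hat G_n=\frac{\sum_{i=1}^n \frac{p(\mathbf x_i)}{q(\mathbf x_i)}w_i\ell_i}{\sum_{i=1}^n \frac{p(\mathbf x_i)}{q(\mathbf x_i)}w_i}.\tag{1}$$

We set $0/0=0$ and assume that $q(\mathbf x)>0$ wherever $p(\mathbf x)\mathbb E[w|\mathbf x]>0$.

The $F_\alpha$-measure has $y\in\{0,1\}$, $w=\alpha f(\mathbf x)+(1-\alpha)y$, and $\ell=\mathbf 1[f(\mathbf x)=y]$. We call $1/W$ the *skew*; for recall ($\alpha=0$) it is the inverse frequency of the positive class. With $\eta(\mathbf x)=p(y=1|\mathbf x)$, the variance-minimizing distribution [17, Corollary 2] is

$$q^*(\mathbf x)\propto p(\mathbf x)s(\mathbf x),\qquad s=\begin{cases}\sqrt{\eta(1-G)^2+\alpha^2(1-\eta)G^2}&: f=1\\ (1-\alpha)G\sqrt\eta&: f=0.\end{cases}\tag{2}$$

In practice, $\eta$ and $G$ in Equation 2 are computed from the model. We call the model *exact* if $p(y|\mathbf x;\theta)=p(y|\mathbf x)$, in which case this step involves no approximation.

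To see why additional labels might do harm, suppose that a small fraction $u$ of the positives is scattered among a huge number of ordinary negatives. A moderate sample contains none of them, and the squared error is of order $u^2$. A much larger sample contains one of them with probability about $u$, and this one instance weighs as much as all others together. The mean squared error is then of order $u$. Our goal is to determine the extent of this effect: writing

$$M_n=\mathbb E\big[(\hat G_n-G)^2\big],$$

how large can $M_m$ be in relation to $M_n$ when $m\ge n$?

## 2 Estimation Error on a Finite Budget

Define

$$\mu=\frac{w\,p}{W},\qquad \rho=\frac{p(\mathbf x)\,w}{q(\mathbf x)\,W},\qquad \phi=\ell-G .$$

Then $\mu$ is a distribution over labeled instances, $\mathbb E_q[\rho h]=\mathbb E_\mu[h]$ for every bounded or nonnegative $h$, and $\mathbb E_\mu[\phi]=0$. We abbreviate $\mathbb E_\mu[h\mathbf 1_A]$ by $\mathbb E_\mu[h;A]$. Three quantities describe the error:

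$$V_n=\mathbb E_\mu\!\left[\frac{n\rho\,\phi^2}{(n+\rho)^2}\right],\qquad b_n=-\mathbb E_\mu\!\left[\frac{\rho\,\phi}{n+\rho}\right],\qquad \varepsilon_n=\mathbb E_\mu\!\left[\frac{\rho}{n+\rho}\right].\tag{3}$$

The first acts as a variance and the second as a bias. The third measures the share of $\mu$ that $n$ labels do not yet resolve; it always decreases to zero.

**Theorem 1** (Error Formula). *There is an absolute constant $C$ such that, for every generalized risk, every $q$, and every $n\ge2$,*

$$\big|M_n-(V_n+b_n^2)\big|\le C\sqrt{\varepsilon_n}\,(V_n+b_n^2)+Ce^{-1/(16\varepsilon_n)}.\tag{4}$$

*Moreover, $V_n\le M_n$ and $b_n^2\le CM_n$.*

All theorems are proved in the appendix. If $\mathbb E_\mu[\rho]<\infty$, then $nV_n$ tends to the asymptotic variance $\mathbb E_\mu[\rho\phi^2]$. Before that limit is reached, the contribution of an instance to $V_n$ *increases* until $n=\rho$.

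For $F_\alpha$-measures we fix $\alpha\in[0,1)$ and $G\in(0,1)$. We call $q$ *flat* if $p/q$ varies by at most a factor $\Lambda$ over the predicted positives. Passive sampling is flat with $\Lambda=1$. Equation 2, computed from any model and any value $G'\in(0,1)$ in place of $G$, is flat with $\Lambda=\sqrt2/(1-G')$. In statements about $F_\alpha$-measures, the constants $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\alpha$, $G$, and $\Lambda$.

**Corollary 1** (Error Formula for $F_\alpha$). *For flat $q$,*

$$M_n\asymp V_n+\varepsilon_n^2\qquad\text{and}\qquad M_n=\big(1+O(\sqrt{\varepsilon_n})\big)\big(V_n+G^2\varepsilon_n^2\big).\tag{5}$$

*Furthermore, $\varepsilon_n^+:=\mathbb E_\mu[\ell\rho/(n+\rho)]\le CM_n$.*

*Proof.* Let $R$ be the supremum of $p/(qW)$ over predicted positives. Under $\mu$, true positives have mass $G$, $\phi=1-G$, and $\rho\in[R/\Lambda,R]$. The remaining mass has $\phi=-G$.

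Suppose that $n\le R$, so that $\varepsilon_n\ge G/(1+\Lambda)$. A draw is a true positive with probability $\mathbb E_\mu[\ell/\rho]\le\Lambda/R$. If $n\le R/(2\Lambda)$, then $\hat G_n=0$ with probability at least $1/2$. Otherwise, true positives have $\rho/n\in[1/\Lambda,2\Lambda]$, and $V_n\ge1/C$. In both cases $M_n\asymp1\asymp\varepsilon_n$, which implies all claims.

If $n>R$, then $\varepsilon_n^+\le 2V_n/(1-G)^2\le CM_n$. Since $b_n=G\varepsilon_n-\varepsilon_n^+$, we have $|b_n^2-G^2\varepsilon_n^2|\le2\varepsilon_n\varepsilon_n^+\le C\varepsilon_nV_n$. Equation 5 now follows from Theorem 1 and $e^{-1/(16\varepsilon)}\le C\varepsilon^{5/2}$. □

### 2.1 Worst-Case Increase of the Error

The first bound holds for every skew and does not require an exact model.

**Theorem 2** (Square-Root Law). *For flat $q$ and all $m\ge n$,*

$$M_m\le\frac G4\sqrt{M_n}+CM_n^{3/4}.\tag{6}$$

*The constant $G/4$ is optimal: there is a sequence of tasks with exact models, and budgets $m>n$, along which $q^*$ gives $M_n\to0$ and $M_m/\sqrt{M_n}\to G/4$.*

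For an exact model, a large increase requires a large skew. Put $\sigma=\mathbb E_p[s]/W$ and $g=w/s$. Since $s^2=\mathbb E[w^2\phi^2|\mathbf x]$, the distribution $q^*$ has

$$\rho=\sigma g,\qquad \mathbb E_\mu[g\phi^2]=\sigma,\tag{7}$$

so its asymptotic variance is $\sigma^2$. The smallest possible value of $\sigma$ will enter the answer.

**Lemma 1** (Smallest Asymptotic Variance). *Among tasks with an exact model and $F_\alpha$-measure $G$, the minimum of $\sigma$ is*

$$\sigma_0=(1+\sqrt2)G(1-G)-\min\Big\{G,\frac{1-G}{\alpha}\Big\}\max\{d,0\},$$

*where $d=1-G+\sqrt2\alpha G-\sqrt{2(1-G)^2+2\alpha^2G^2}$. It is positive and is attained by a task with $\eta\in\{\frac12,1\}$. For recall, $\sigma_0=(1+\sqrt2)G(1-G)$.*

*Proof.* The function $s$ is concave in $\eta$, on $[0,\frac12]$ for $f=0$ and on $[\frac12,1]$ for $f=1$. Split each instance into two whose values of $\eta$ are the endpoints of its interval, preserving the mean. This keeps $W$ and $G$ and does not increase $\sigma$. Instances with $\eta=0$ can then be removed without affecting $G$ or $\sigma$.

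One parameter remains, the $\mu$-mass $a\in[0,\min\{G,(1-G)/\alpha\}]$ of true positives with $\eta=\frac12$. We have

$$\sigma=(G-a)(1-G)+a\sqrt{2(1-G)^2+2\alpha^2G^2}+\sqrt2G(1-G-\alpha a),$$

which equals $(1+\sqrt2)G(1-G)-ad$. Positivity follows from $\sigma\ge\mathbb E_\mu|\phi|=2G(1-G)$. □

**Theorem 3** (Fifth-Root Law). *Let $\Gamma(\kappa)$ be the supremum of $M_m/M_n$ under $q^*$, taken over all $m\ge n$ and all tasks with an exact model, $F_\alpha$-measure $G$, and skew at most $\kappa$. As $\kappa\to\infty$,*

$$\Gamma(\kappa)=\frac{1+o(1)}{20}\left(\frac{16(1-\alpha)G^2}{\sigma_0^2}\,\kappa\right)^{1/5}.\tag{8}$$

By contrast, passive sampling under skew $\kappa$ has $\rho\asymp\kappa$ almost surely under $\mu$. Corollary 1 then gives $M_n\asymp\min\{1,\kappa/n\}$, so its error never increases by more than a constant factor.

### 2.2 Trimmed Estimator

In the example of Section 1, one harmful instance appears with probability about $u$. Two appear with probability about $u^2$, which is only of the order of the squared bias. This suggests deleting exactly one draw.

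---

**Algorithm 1** Trimmed Active Estimation

**input** Classifier $f$, instrumental distribution $q$, budget $n$.
**output** Estimate $\tilde G_n$.

1. Draw $\mathbf x_1,\dots,\mathbf x_n$ from $q$ and obtain their labels.
2. Delete one draw for which $\frac{p(\mathbf x_i)}{q(\mathbf x_i)}w(\mathbf x_i,y_i)$ is largest.
3. **return** Equation 1, evaluated on the other $n-1$ draws.

---

Let $\tilde M_n=\mathbb E[(\tilde G_n-G)^2]$. We compare this error to

$$Q_n=\inf_{t\ge0}\Big\{\mu(\rho>t)^2+\tfrac1n\mathbb E_\mu[\rho;\rho\le t]\Big\},\tag{9}$$

the bias–variance trade-off for ignoring all weights above an optimally chosen threshold. This quantity is at most one and is non-increasing in $n$. The best threshold depends on the unknown $p(y|\mathbf x)$, whereas Algorithm 1 has no threshold to tune.

**Theorem 4** (Error of the Trimmed Estimator). *For every generalized risk, every $q$, and every $n\ge2$,*

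$$\tilde M_n\le16\,Q_n.\tag{10}$$

*If $\mathbb E_\mu[\rho]<\infty$, then $n\tilde M_n\to\mathbb E_\mu[\rho\phi^2]$.*

**Corollary 2** (Comparison with All Smaller Budgets). *For $F_\alpha$-measures and flat $q$, we have $\tilde M_m\le C\min_{2\le n\le m}M_n$.*

*Proof.* Take $t=n$ in Equation 9. As $|\phi|\ge\min\{G,1-G\}$, Corollary 1 gives $Q_m\le Q_n\le4\varepsilon_n^2+CV_n\le CM_n$. □

### 2.3 Lower Bound for Arbitrary Estimators

Under $q^*$, no estimator makes substantially better use of the same labels. Consider a task with an exact model and error probabilities $e(\mathbf x)=p(y\ne f(\mathbf x)|\mathbf x)$. Let $\mathcal N$ be the set of conditionals whose error probabilities lie in $[e(\mathbf x)/2,e(\mathbf x)]$. We keep $f$, $q^*$, and $Q_n$ as in the original task.

**Proposition 1.** *Given $n$ labeled draws from $q^*$, every estimator of the $F_\alpha$-measure has mean squared error at least $Q_n/C$ for some conditional in $\mathcal N$. Algorithm 1 has mean squared error at most $CQ_n$ for all of them.*

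The proof is deferred to the appendix.

## 3 Analytical Studies

We now construct the tasks that attain Theorems 2 and 3, and examine what drives the increase. All results in this section are derived analytically.

### 3.1 Setting

Write

$$K=\frac{(1-\alpha)\kappa}{G^2},\qquad u_*=\Big(\frac{\sigma_0^2}{16G^4K}\Big)^{1/5},\tag{11}$$

so that Equation 8 reads $\Gamma(\kappa)\sim1/(20u_*)$. Let $\kappa\to\infty$ and $u\to0$ with $u\kappa\to\infty$. The model is exact, and the test distribution has three parts:

- A copy of the minimizing task of Lemma 1 has total probability $(1-\frac u{1-G})/(\kappa W_0)$, where $W_0$ is that task's value of $W$.
- An instance with $\eta=1$ has probability $uG/((1-G)\kappa)$.
- A *bulk* of predicted negatives has the remaining probability $1-O(1/\kappa)$. On it, $\eta$ is the constant for which $(1-\alpha)\,\eta\,p(\text{bulk})=u/\kappa$.

This task has skew $\kappa$ and $F_\alpha$-measure $G$, and the bulk has $\mu$-mass $u$.

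**Proposition 2.** *For this task and $q=q^*$, there are budgets $n<m$ with*

$$M_n\sim G^2\big(u^2+4u_*^{5/4}u^{3/4}\big),\qquad M_m\sim \frac{G^2u}4,\qquad Q_m=O\big(u^2+\sqrt{u/\kappa}\big).$$

*Proof.* On the bulk, $g$ equals $g_*=1/(G\sqrt\eta)\sim\sqrt{K/u}$, so $ug_*\to\infty$. Off the bulk, $g$ is bounded and contributes $\sigma_0+o(1)$ to $\mathbb E_\mu[g\phi^2]$. Put

$$\tau=\sqrt{\sigma_0g_*/(G^2u)},\qquad n=\lceil\sigma\tau\rceil,\qquad m=\lceil\sigma g_*\rceil.$$

Then $\tau/g_*\to0$ and $1/\tau=o(u)$. Equations 3 and 7 give $\varepsilon_m\le\varepsilon_n\sim u$ and

$$V_n\sim\frac{\sigma_0}\tau+\frac{G^2u\tau}{g_*}\sim4G^2u_*^{5/4}u^{3/4},\qquad V_m=(1+o(1))\frac{G^2u}4+O(1/g_*).$$

Corollary 1 yields the first two claims. For the third, choose a threshold in Equation 9 that separates the bulk from the rest. □

### 3.2 Results

**Effect of class skew.** For $u=u_*$, Proposition 2 gives $M_m/M_n\sim1/(20u_*)$. The error is of order $\kappa^{-2/5}$ at $n\asymp\kappa^{4/5}$ labels and of order $\kappa^{-1/5}$ at $m\sim(1-\alpha)\kappa$ labels. The fifth root grows slowly: for a recall of $0.95$ and $\kappa=10^6$, the leading term of Equation 8 is about three. The gain from trimming can be larger. For $u=\kappa^{-1/3}$, Proposition 2 and Theorem 4 give $M_m/\tilde M_m\ge\kappa^{1/3}/C$.

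**Effect of an overconfident model.** An inexact model needs no skew. Fix a finite instance space and one predicted negative of $\mu$-mass $u\in(0,1-G)$. Let the model be exact except that its probability of a positive label at this instance tends to zero, and compute Equation 2 from the model. The weight $\rho_*$ of this instance diverges, while all other weights stay bounded.

At $n=\lceil\sqrt{\rho_*}\rceil$, its false negatives are missed with probability tending to one, so $\hat G_n\to G/(1-u)$ in probability. At $m=\lceil\rho_*\rceil$, we have $M_m\ge V_m\ge(1-o(1))G^2u/4$. Hence

$$\liminf \frac{M_m}{M_n}\ge\frac{(1-u)^2}{4u}.$$

If the model confidently overlooks one percent of the positives, the limiting factor for recall exceeds $24$.

**Effect of defensive sampling.** A common safeguard replaces $q^*$ by $(1-\delta)q^*+\delta p$ [8]. In the task of Section 3.1, $p/q^*$ tends to one on the bulk and to zero elsewhere. For fixed $\delta\in(0,1)$, mixing therefore changes every $\rho$ by a bounded factor. By Corollary 1, the increase of order $\kappa^{1/5}$ persists.

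**Effect of the error criterion.** The increase is caused by rare, large deviations. The proof of Theorem 4 also shows that $\mathbb E|\hat G_n-G|\le4\sqrt{Q_n}$. Thus the absolute error, which is plotted in [17], can stay small while the squared error, which is the objective there, rises.

## 4 Related Work

The method of Sawade et al. [17] has been extended to adaptive sampling [11, 16] and to Poisson sampling [19]. These methods, too, are derived from large-sample approximations. Poms et al. [16] observe empirically that excluding low-scoring instances reduces the error on small budgets. Non-monotonic error curves are known for learning algorithms [10, 13]. We are not aware of an earlier analysis of this question for active evaluation.

Equation 1 is a self-normalized importance sampling estimate. Agapiou et al. [1] bound its mean squared error by a multiple of $\mathbb E_q[\rho^2]/n$. Deligiannidis et al. [6] give upper bounds that also cover weights with a finite moment of order between one and two. Chatterjee and Diaconis [5] identify the sample size at which the error becomes small. Branchini and Elvira [4] expand the mean squared error under higher moment conditions. Theorem 1 is two-sided, has leading constant one, and assumes no moments. Its proof starts from the Laplace representation that Fuchs et al. [7] and Albrecher and Teugels [2] use for the ratio of a sum of squares to a squared sum.

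Ionides [9] truncates importance weights at a prescribed level, and Orenstein [15] selects the level by a balancing principle. Bottou et al. [3] suggest clipping at the fifth largest observed weight as a rule of thumb. That removing a few extreme terms stabilizes a sum is classical [12]; see [14] for finite-sample deviation bounds. Theorem 4 adds that, for the mean squared error of Equation 1, one deletion already attains the trade-off of the best threshold.

## 5 Conclusions

The mean squared error of an active $F_\alpha$-estimate need not decrease with the budget. It can return to $G/4$ times the square root of an earlier value. With an exact model and the variance-minimizing distribution, it can grow by a factor proportional to the fifth root of the skew. Both laws are sharp, including their leading constants.

The remedy does not require a different sampling distribution. Deleting the heaviest draw preserves the asymptotic variance. Under $q^*$, it is locally minimax up to a constant factor at every budget.

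## Appendix

Throughout, $j=\rho/n$, $D=\sum_ij_i$, and $N=\sum_ij_i\phi_i$. Thus $N=D(\hat G_n-G)$ and $n\mathbb E_q[jh]=\mathbb E_\mu[h]$.

### Proof of Theorem 1

We drop the index $n$ and put $\Psi=V+b^2$. For every $T>0$, and also when $D=0$,

$$(\hat G-G)^2=\int_0^TtN^2e^{-tD}\,dt+(\hat G-G)^2(1+TD)e^{-TD}.\tag{12}$$

Let $L(t)=\mathbb E_q[e^{-tj}]$, $a(t)=\mathbb E_\mu[j\phi^2e^{-tj}]$, and $h(t)=\mathbb E_\mu[\phi e^{-tj}]$. By independence,

$$I(t):=\mathbb E[N^2e^{-tD}]=aL^{n-1}+(1-\tfrac1n)h^2L^{n-2}.$$

*Bounds on $a$ and $h$.* We have $\int_0^\infty te^{-t}a(t)\,dt=V$. Since $(1+j)e^{-tj/2}\le1+2/t$, we also have $a(t)\le(1+2/t)^2V$.

From $\mathbb E_\mu[\phi]=0$ we obtain $b=\mathbb E_\mu[\phi/(1+j)]$. For $j\le1$, both $e^{-tj}$ and $1/(1+j)$ lie in $[1-(1+t)j,\,1]$. For $j>1$, both lie in $[0,\,(1+t^{-1/2})j^{-1/2}]$. With $\gamma(t)=3(1+t+t^{-1/2})$, it follows that

$$\Big|e^{-tj}-\frac1{1+j}\Big|\le\gamma(t)\sqrt{\frac j{(1+j)^2}}\sqrt{\frac j{1+j}}.$$

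The Cauchy–Schwarz inequality gives

$$|h-b|\le\gamma\sqrt{V\varepsilon},\qquad\text{and hence}\qquad|h^2-b^2|\le2\gamma^2\sqrt\varepsilon\,\Psi.\tag{13}$$

*Lower bounds.* Jensen's inequality gives $L\ge e^{-t/n}$. Letting $T\to\infty$ in Equation 12 yields

$$M\ge V+\tfrac12\int_0^\infty te^{-t}h^2\,dt.$$

In particular, $V\le M$. Integrating $b^2\le2h^2+2\gamma^2V$ against $te^{-t}$ shows that $b^2\le CM$.

*Equation 4.* For $\varepsilon>1/20$ the claim is trivial, because $|M-\Psi|\le2$. Assume $\varepsilon\le1/20$ and take $T=1/(4\varepsilon)\ge5$. Jensen's inequality gives $\varepsilon=\mathbb E_q[\rho^2/(n+\rho)]\ge1/(n+1)$, so $1/n\le2\varepsilon$. Furthermore,

$$n(1-L)=\mathbb E_\mu\Big[\frac{1-e^{-tj}}j\Big]\ge t-t\,\mathbb E_\mu\Big[\frac{tj}{1+tj}\Big]\ge t-t(1+t)\varepsilon.$$

Therefore $L^{n-2}\le e^{2t/n}e^{-n(1-L)}\le e^{-t+\varepsilon t(5+t)}$. For $t\le T$ we have $\varepsilon(5+t)\le\frac12$. For such $t$ and $k\in\{n-2,n-1,n\}$, we conclude that

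$$L^k\le e^{-t/2},\qquad0\le L^k-e^{-t}\le\varepsilon t(5+t)e^{-t/2}.$$

Together with the bound on $a$ and Equation 13, this gives

$$\big|I(t)-(a+b^2)e^{-t}\big|\le C\sqrt\varepsilon\,\Psi\,(t^{-1}+t^2)e^{-t/2}\qquad(0<t\le T).$$

Now $\int_0^\infty te^{-t}(a+b^2)\,dt=\Psi$, and the part of this integral beyond $T$ is at most $2\Psi(1+T)e^{-T}\le C\varepsilon\Psi$. Hence $\big|\int_0^TtI(t)\,dt-\Psi\big|\le C\sqrt\varepsilon\,\Psi$. The last term of Equation 12 has expectation at most

$$2\,\mathbb E[e^{-TD/2}]=2L(T/2)^n\le2e^{-1/(16\varepsilon)}.\qquad\square$$

### Proof of Theorem 2

Let $z_n=\rho/(n+\rho)$, so that $V_n=\mathbb E_\mu[\phi^2z_n(1-z_n)]$. For $m\ge n$,

$$z_m(1-z_m)\le\min\{\tfrac14,z_n\}\le\tfrac14z_n+(1-z_n)z_n,$$

because a minimum is at most any convex combination. Thus $V_m\le V_n+\frac14(G^2\varepsilon_n+\varepsilon_n^+)$. Since $\varepsilon_m\le\varepsilon_n$, Corollary 1 gives

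$$M_m\le(1+C\sqrt{\varepsilon_n})\frac{G^2\varepsilon_n}4+CM_n.\tag{14}$$

It also gives $G^2\varepsilon_n^2\le(1+C\sqrt{\varepsilon_n})M_n$ and $\varepsilon_n\le C\sqrt{M_n}$. Substitution proves Equation 6.

For optimality, take $u=\kappa^{-1/6}$ in Proposition 2. Then $M_n\sim G^2u^2$ and $M_m\sim G^2u/4$. □

### Proof of Theorem 3

Proposition 2 with $u=u_*$ proves the lower bound. For the upper bound, it suffices to consider sequences of tasks and budgets with $\kappa\to\infty$ and $M_m/M_n\to\infty$. Then $M_n\to0$, so $\varepsilon=\varepsilon_n\to0$ by Corollary 1. Equation 14 yields

$$M_m\le(1+o(1))\frac{G^2\varepsilon}4,\qquad V_n\le M_n=o(\varepsilon).\tag{15}$$

Choose $\lambda\to\infty$ so slowly that $\lambda\varepsilon\to0$ and $\lambda V_n/\varepsilon\to0$. Put $\tau=n/\sigma$, so that $j=g/\tau$. We bound the contributions of $A=\{j<1/\lambda\}$ and $B=\{j>\lambda\}$ to $V_n$ from below.

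*Light instances.* We have $\mu(A^c)\le(1+\lambda)\varepsilon\to0$. With $R$ as in Corollary 1, $\varepsilon\ge GR/(\Lambda n+R)$, so $\lambda R/n\to0$. Eventually, therefore, $A^c$ contains only false negatives.

Split the instances in $A^c$ into parts with $\eta\in\{0,\frac12\}$, as in Lemma 1. The resulting task has the same $G$, and its value of $\sigma$ is $\mathbb E_\mu[g\phi^2;A]+\sqrt2G\mu(A^c)$. This value is at least $\sigma_0$. As $j/(1+j)^2\ge(1-o(1))g/\tau$ uniformly on $A$, the set $A$ contributes at least $(1-o(1))\sigma_0/\tau$.

*Heavy instances.* Outside $B$ we have $z_n\le(1+\lambda)z_n(1-z_n)$, so $\mathbb E_\mu[z_n;B^c]\le C\lambda V_n=o(\varepsilon)$. Hence $\mu(B)\ge(1-o(1))\varepsilon$.

False negatives have $g^2=1/(G^2\eta)$ and $\mu$-density $(1-\alpha)\eta p/W$. Therefore $\mathbb E_\mu[g^2;B]\le K$. By Hölder's inequality,

$$\mu(B)\le\mathbb E_\mu[1/g;B]^{2/3}K^{1/3}.$$

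As $j/(1+j)^2\ge(1-o(1))\tau/g$ uniformly on $B$, the set $B$ contributes at least $(1-o(1))G^2\tau\varepsilon^{3/2}K^{-1/2}$.

*Combination.* The inequality of arithmetic and geometric means eliminates $\tau$:

$$V_n\ge(1-o(1))\,2G\sigma_0^{1/2}K^{-1/4}\varepsilon^{3/4}=(1-o(1))\,4G^2u_*^{5/4}\varepsilon^{3/4}.$$

Equations 5 and 15, and the same inequality for five terms, now give

$$\frac{M_n}{M_m}\ge(4-o(1))\big(\varepsilon+4u_*^{5/4}\varepsilon^{-1/4}\big)\ge(20-o(1))\,u_*.\qquad\square$$

### Proof of Theorem 4

Fix $t$, and let $u=\mu(\rho>t)$ and $v=\mathbb E_\mu[\rho;\rho\le t]/n$. Call a draw light if $\rho_i\le t$, and heavy otherwise. Let $D_0$ and $N_0$ be the sums $D$ and $N$ restricted to light draws. Both have variance at most $v$. Since $\mathbb E[D_0]=1-u$ and $|\mathbb E[N_0]|\le u$, both $D_0-1$ and $N_0$ have second moment at most $u^2+v$.

Let $Y$ be the largest light $j_i$, or zero if there is none. Bounding $Y^2$ by the sum of the light squares gives $\mathbb E[Y^2]\le v$.

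Let $k_i=j_i\mathbf 1[\rho_i>t]$ and $S=\sum_ik_i-\max_ik_i$. In the expansion of $S^2$, each square $k_i^2$ is at most the product of $k_i$ and the omitted maximum. Hence

$$S^2\le\sum_{i\ne i'}k_ik_{i'},\qquad\text{so}\qquad\mathbb E[S^2]\le n(n-1)(u/n)^2\le u^2.$$

Let $\tilde D$ and $\tilde N$ be the sums after deletion. If there is a heavy draw, the deleted draw is heavy; otherwise it has $j_i=Y$. In both cases, $|\tilde D-D_0|$ and $|\tilde N-N_0|$ are at most $Z=\max\{S,Y\}$, and $\mathbb E[Z^2]\le u^2+v$. The identity

$$\tilde G_n-G=\tilde N+(\tilde G_n-G)(1-\tilde D)\tag{16}$$

gives $|\tilde G_n-G|\le|N_0|+|D_0-1|+2Z$. Minkowski's inequality proves Equation 10.

Without deletion, the same identity gives $|\hat G_n-G|\le|N_0|+|D_0-1|+2\sum_ik_i$. Hence $\mathbb E|\hat G_n-G|\le4\sqrt{Q_n}$.

Finally, suppose that $\mathbb E_q[\rho^2]=\mathbb E_\mu[\rho]<\infty$. Then $\mathbb E[\max_i\rho_i^2]/n\to0$, so $\sqrt n(\tilde N-N)$ and $\sqrt n(\tilde D-D)$ vanish in $L^2$. The variables $n(1-D)^2$ are uniformly integrable, because they converge in distribution to a limit with the same mean. The factor $\tilde G_n-G$ is bounded and vanishes in probability. By Equation 16, $\sqrt n(\tilde G_n-G)-\sqrt nN\to0$ in $L^2$. It remains to note that $n\mathbb E[N^2]=\mathbb E_\mu[\rho\phi^2]$. □

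### Proof of Proposition 1

*Upper bound.* Since $e\le\frac12$, a conditional in $\mathcal N$ changes each label probability by a factor in $[\frac12,\frac32]$. Its quantities satisfy $W'\ge W/2$, $\mu'\le3\mu$, and $\rho'=\rho W/W'$. Thus $Q_n'\le9Q_n$, and Theorem 4 applies.

*Lower bound.* Let $r(\mathbf x)$ be the value of $\rho$ when $\mathbf x$ is misclassified. For $t>0$, put $\psi=\min\{1,r/t\}$ and $e'=(1-\psi/2)e$, and define

$$\Delta=\mathbb E_\mu[\psi;\ell=0],\qquad J=n\int q\,e\,\psi^2d\mathbf x=n\,\mathbb E_\mu[\psi^2/\rho;\ell=0].$$

Passing from $e$ to $e'$ reduces the weighted errors by $W\Delta/2$ and does not reduce the true positives. The $F_\alpha$-measure therefore rises by at least $G\Delta/2$.

The $\chi^2$-divergence per draw is $\int q\,e\psi^2/(4(1-e))\,d\mathbf x\le J/(2n)$. If $J\le1$, the two samples have total variation distance at most $\frac12\sqrt{\exp(1/2)-1}<\frac12$. Every test between them then errs with probability at least $\frac14$ under one of the two conditionals [18, Theorem 2.2]. Consequently, every estimator has mean squared error at least $G^2\Delta^2/64$ under one of them.

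It remains to find $t$ with $J\le1$ and $Q_n\le C\Delta^2$. The function $J$ is continuous in $t$ and vanishes as $t\to\infty$. If $J<1$ for all $t$, a small $t$ gives $\Delta\ge(1-G)/2$, which suffices because $Q_n\le1$.

Otherwise, choose $t$ with $J=1$. Let $u=\mu(\rho>t,\ell=0)$ and $v=\mathbb E_\mu[\rho;\rho\le t,\ell=0]/n$. Then $\Delta=u+nv/t$. Since $\psi\le\rho/t$ on errors, we also have $\Delta\ge tJ/n=t/n$. Hence $\Delta^2\ge\max\{u^2,v\}$, and we are done if $u\ge(1-G)/2$.

Suppose that $u<(1-G)/2$. By Equations 2 and 7, $\rho\ge\sigma/C$ almost surely under $\mu$, and $R\le C\sigma$. Errors with $\rho\le t$ have $\mu$-mass at least $(1-G)/2$, so $R/n\le Cv$. The threshold $\max\{t,R\}$ in Equation 9 gives $Q_n\le u^2+v+R/n\le C\Delta^2$. □
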